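# First-Order Eigenvalue Bounds on Heterogeneous Treatment Effects for Outcome Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents are randomized but outcomes belong to pairs, Auerbach and Cai (2022) bound the distribution of potential outcomes using squared differences between the eigenvalues of two outcome matrices. A treatment that moves the leading eigenvalues by $\varepsilon$ is then credited with an effect of order $\varepsilon^2$. We show that the same eigenvalues certify an effect of order $\varepsilon$. Our bounds rest on a dimension-free inequality for differences of cubed eigenvalues. They are never wider than the earlier bounds, and the effect they detect can be larger by an arbitrary factor. They are also optimal in two senses. For regular networks of density one half and an explicit open set of spectra, they are sharp to first order among all functions of the leading eigenvalues. For arbitrary networks, no sum of nonnegative eigenvalue-by-eigenvalue comparisons improves on them by more than a universal constant. Finally, we give finite-sample confidence bounds that rely only on random assignment.

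## 1 Introduction

Suppose that a development agency offers savings accounts to one randomly chosen group of households and withholds them from another. Afterwards it records the lending relationships within each group. The two networks have equally many links but somewhat different shapes. The agency wants to know the fraction $\delta$ of household pairs whose relationship the program makes or breaks. No household is seen under both treatments, so it has to settle for a bound.

How much change can the eigenvalues of the two networks certify? Write them as $\lambda_{r1}$ and $\lambda_{r0}$. The main result of Auerbach and Cai (2022), their Proposition 1, adds to the Fréchet–Hoeffding bounds the inequality $\delta\ge\sum_r(\lambda_{r1}-\lambda_{r0})^2$. We prove that
$$\delta\ \ge\ \frac1{3D}\sum_r\left|\lambda_{r1}^3-\lambda_{r0}^3\right|,\tag{1}$$
where $D\le1$ is the largest fraction of the population to which an agent is linked. This bound is no harder to compute, and it is linear in small movements of the nonzero eigenvalues.

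Section 2 reviews the model and the available bounds. The eigenvalue bound descends from Hoffman and Wielandt (1953) and Finke, Burkard and Rendl (1987), and it also underlies the later work of Auerbach and Cai (2023). The closest relatives of (1) that we know are the counting lemma for triangles (Lovász 2012), the Lidskii–Last inequality (see Knill 2026), and the convex relaxation of Candogan and Chandrasekaran (2019).

Section 3 states the new bounds and the two optimality results. Section 4 explains the ideas behind them. Section 5 treats inference, systematic effects and more general matrices. Section 6 gives networks for which (1) recovers a fixed share of $\delta$ while each of the bounds just named recovers a vanishing share. Section 7 concludes, and Appendix A contains the proofs.

### 1.1 Motivating examples

**Example 1: rewiring.** A program may change whom households rely on without changing how many partners they have. Comparisons of averages or degrees then find nothing. Section 6.1 describes such a program that alters 2% of all pairs. The existing eigenvalue bound certifies 0.02%, and ours certifies about 1%.

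**Example 2: a single experiment.** A platform randomly splits its users into two groups. The groups are not exact copies of each other, as the identification analysis assumes. Section 5.1 accounts for the difference without a model of link formation.

## 2 Review of the existing bounds

### 2.1 Model and econometric problem

We use the model of Auerbach and Cai (2022). A *kernel* is a bounded symmetric measurable function on $[0,1]^2$. It is *binary* if its values lie in $\{0,1\}$. A symmetric $n\times n$ matrix is identified with the corresponding step kernel on an $n\times n$ grid.

The potential outcomes are kernels $Y_1^*$ and $Y_0^*$. The researcher sees kernels $Y_t$ with $Y_t(\varphi_t(u),\varphi_t(v))=Y^*_t(u,v)$ for unknown measure preserving maps $\varphi_t$.

Fix $(y_1,y_0)$, and put $f_t=\mathbf 1\{Y_t^*\le y_t\}$ and $F_t=\iint f_t$. The distribution of potential outcomes (DPO) and the distribution of treatment effects (DTE) are
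$$F(y_1,y_0)=\iint f_1f_0,\qquad \Delta(y)=\iint\mathbf 1\{Y_1^*-Y_0^*\le y\}.$$
Bounding the DPO amounts to bounding an $L^1$ distance from below, because
$$F(y_1,y_0)=\frac{F_1+F_0-\|f_1-f_0\|_1}{2}=\frac{F_1+F_0-1+\|f_1-(1-f_0)\|_1}{2}.\tag{2}$$
We write $\delta=\|f_1-f_0\|_1$.

The positive eigenvalues of a kernel $g$ are denoted $\lambda_1(g)\ge\lambda_2(g)\ge\cdots$ and the negative ones $\lambda_{-1}(g)\le\lambda_{-2}(g)\le\cdots$. Both lists are padded with zeros, and $\sum_r$ runs over the nonzero integers. We also set
$$D(g)=\operatorname*{ess\,sup}_u\int g(u,v)^2\,dv.$$
Relabeling agents changes neither $\lambda_r$ nor $D$. Their values at $f_t$, or at any affine function of $f_t$, are therefore identified.

### 2.2 Some known results

**Known result 1** (Auerbach and Cai 2022, Proposition 1)**:** $L\le F(y_1,y_0)\le U$, where
$$L=\max\Big(F_1+F_0-1,\ \sum_r\lambda_r(f_1)\lambda_{-r}(f_0),\ 0\Big),\qquad U=\min\Big(F_1,\ F_0,\ \sum_r\lambda_r(f_1)\lambda_r(f_0)\Big).$$

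The last term of $U$ expresses the Hoffman–Wielandt inequality, which holds for any two kernels (their Proposition 3):
$$H(g,h):=\sum_r(\lambda_r(g)-\lambda_r(h))^2\le\|g-h\|_2^2.\tag{3}$$
By (2), the upper bound says exactly that $\delta\ge\max(|F_1-F_0|,H(f_1,f_0))$. Their Section 5.2 also applies (3) after removing row and column means.

**Known result 2** (counting lemma for cycles; Lovász 2012, Lemma 10.23)**:** For every integer $k\ge3$,
$$\Big|\sum_r\big(\lambda_r(f_1)^k-\lambda_r(f_0)^k\big)\Big|\le k\delta.$$

This bound is linear, but movements of different eigenvalues can cancel. Inequality (1) shows that for $k=3$ the absolute value can be taken inside the sum at no cost.

Two other linear bounds exist for $N\times N$ matrices. The Lidskii–Last inequality reads $\delta\ge N^{-1}\sum_r|\lambda_r(f_1)-\lambda_r(f_0)|$ in our normalization, and its right side vanishes as $N$ grows. The *Schur–Horn bound* of Candogan and Chandrasekaran (2019) is the $L^1$ distance from one matrix to the set of matrices whose spectrum is majorized by that of the other. It requires a semidefinite program.

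At greater cost, one can optimize over matchings of agents or over relaxed matchings. See Arora, Frieze and Kaplan (2002), Chen et al. (2024), Dahan et al. (2026), and Hur, Khoo and Wang (2026). Those methods use all entries of both matrices, and we do not claim to dominate them.

## 3 Cubic eigenvalue bounds

### 3.1 Bounds on the DPO and DTE

**Definition 1:** For kernels $g,h$ and a constant $m$, let
$$d_3(g,h)=\sum_r\left|\lambda_r(g)^3-\lambda_r(h)^3\right|,\qquad C_m(g,h)=\frac{2\,d_3(g-m,\,h-m)}{3\,[D(g-m)+D(h-m)]},$$
with $0/0=0$. Let $C(g,h)=\sup_mC_m(g,h)$.

Our main result is

**Proposition 1:** Any two kernels satisfy $\|g-h\|_1\ge C(g,h)$. Consequently, for every $(y_1,y_0)$,
$$\max\Big(L,\ \frac{F_1+F_0-1+C(f_1,1-f_0)}2\Big)\le F(y_1,y_0)\le\min\Big(U,\ \frac{F_1+F_0-C(f_1,f_0)}2\Big).$$

Any single value of $m$ gives valid bounds. The choice $m=0$ yields (1) and uses the same eigenvalues as $U$. For binary kernels, the choice $m=1/2$ makes both values of $D$ equal to $1/4$.

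The improvement carries over to the DTE.

**Proposition 2:** Let $B=\max\big(|F_1-F_0|,\,H(f_1,f_0),\,C(f_1,f_0)\big)$, a function of $(y_1,y_0)$. For every $y$,
$$\sup_{y_1-y_0=y}\frac{F_1-F_0+B}{2}\ \le\ \Delta(y)\ \le\ 1+\inf_{y_1-y_0=y}\frac{F_1-F_0-B}{2}.$$

Omitting $C$ from $B$ gives Proposition 2 of Auerbach and Cai (2022).

### 3.2 Sharpness given the leading eigenvalues

The classical Fréchet–Hoeffding bounds are best possible given the marginals. We ask the corresponding question for a researcher who also knows every eigenvalue above a resolution $\eta>0$.

Fix $p\in(0,1/2]$ and call a binary kernel *$p$-regular* if every row integrates to $p$. Subtracting $p$ from such a kernel removes the trivial eigenvalue $p$ and leaves the others in place.

For $t\in\{0,1\}$, let $\mu_t=(\mu_{1t}\ge\dots\ge\mu_{Rt})$ be a list with $|\mu_{rt}|>\eta$, and suppose that $\mu_{r1}\mu_{r0}>0$ for all $r$. If $p<1/2$, suppose also that all entries are positive. Define $\delta^*$ as the infimum of $\|f_1-f_0\|_1$ over all $p$-regular $f_1,f_0$ such that the eigenvalues of $f_t-p$ outside $[-\eta,\eta]$ are exactly $\mu_t$. Then $p-\delta^*/2$ is the sharp upper bound on the DPO given this information.

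The known eigenvalues contribute the following amounts to the two inequalities:
$$\bar C=\frac{\sum_{r=1}^R|\mu_{r1}^3-\mu_{r0}^3|}{3p(1-p)},\qquad\bar H=\sum_{r=1}^R(\mu_{r1}-\mu_{r0})^2.$$
Let $\kappa=\max_{r,t}|\mu_{rt}|/\eta$.

**Proposition 3:** We always have $\delta^*\ge\max(\bar C,\bar H)$. In addition:

(i) Fix $p$, $\eta$ and $\mu_0$ with $\sum_r|\mu_{r0}|<p$. As $\mu_1\to\mu_0$ with $\mu_1\ne\mu_0$,
$$\limsup\ \delta^*/\bar C\le4(1-p)^2.$$
In particular, $\delta^*/\bar C\to1$ when $p=1/2$.

(ii) If $\sum_r\max_t|\mu_{rt}|\le p/4$, then
$$\delta^*\le16(1-p)^2\,\bar C+32(1-p)\kappa^2\,\bar H.$$

Part (i) places no restriction on the form of a competing bound, and $\eta$ may be arbitrarily small. At $p=1/2$ it identifies the first-order term of the sharp bound, including its constant. In the same limit $\bar H/\delta^*\to0$. Part (ii) shows that away from the limit, the two inequalities together determine $\delta^*$ within a factor $48\kappa^2$, whatever the number of eigenvalues.

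### 3.3 Optimality among termwise bounds

The next result uses the entire spectrum and needs no regularity. Call $q:\mathbb R^2\to[0,\infty)$ *valid* if $\sum_rq(\lambda_r(g),\lambda_r(h))\le\|g-h\|_1$ for all binary kernels $g,h$. The function $(x-y)^2$ is valid by (3), and $|x^3-y^3|/3$ is valid by Proposition 1. Up to a constant, these two dominate all others.

**Proposition 4:** If $q$ is valid, then all binary kernels $g,h$ satisfy
$$\sum_rq(\lambda_r(g),\lambda_r(h))\le48\,C_0(g,h)+64\,H(g,h).$$

Thus no valid termwise bound on $\delta$ ever exceeds $112B$. Section 6.1 shows that no finite constant would do if $C$ were omitted from $B$.

## 4 Sketch and discussion of the proofs

### 4.1 Proposition 1

Take two symmetric matrices, labeled by the unknown true matching, and move from one to the other along the segment $A_s=A_0+sE$. An eigenvalue $\ell_r$ with unit eigenvector $e_r$ moves at speed $|e_r^\top Ee_r|$. Changing one entry therefore matters most when the eigenvector concentrates on the two agents involved.

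Eigenvectors with large eigenvalues cannot concentrate much, because for each agent $i$,
$$\sum_r\ell_r^2e_{ir}^2=\sum_j(A_s)_{ij}^2.$$
By Cauchy–Schwarz, the weighted total speed $\sum_r\ell_r^2|\ell_r'|$ is at most $\sum_{ij}|E_{ij}|$ times the largest squared row norm. Integrating the weight $\ell^2$ produces the cubes.

Following eigenvalues along a segment is a classical device (Kato 1995, Section II.6). Applying Cauchy–Schwarz entry by entry, without weights, is the step behind the Lidskii–Last inequality. The weight $\ell_r^2$ is what removes the dimension.

### 4.2 Propositions 3 and 4

The argument is nearly tight when the edited links lie inside a small group of agents whose links to everyone else copy an eigenvector. We attach one such group to each leading eigenvalue. The operator then splits into $2\times2$ blocks whose eigenvalues can be prescribed exactly. A rounding step makes the kernel binary and adds only small eigenvalues.

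## 5 Extensions

### 5.1 Estimation and inference

The distance $d_3$ can be estimated at the parametric rate without smoothness, low rank or eigenvalue gaps.

**Proposition 5:** Let $A$ be a symmetric $N\times N$ matrix with zero diagonal and $|A_{ij}|\le M$. Let $A_S$ be its restriction to a uniformly random set $S$ of $n\ge4$ agents. View both as kernels. Then
$$\mathbb E\,d_3(A_S,A)\le3\|A\|_2^2\sqrt{\frac{2\,(D(A)+M^2/n)}{n}}\le\frac{5M^3}{\sqrt n}.$$
With probability at least $1-\alpha$,
$$d_3(A_S,A)\le M^3\,\frac{5+9\sqrt{\log(1/\alpha)}}{\sqrt n}.$$

To apply this, let $N$ agents have fixed potential outcomes, and assign disjoint uniformly random groups of sizes $n_1,n_0\ge4$ to the two treatments. Let $\hat A_t$ be the observed submatrix of $f_t-1/2$ with its diagonal set to zero. Propositions 1 and 5, the triangle inequality and a union bound show that, with probability at least $1-\alpha$,
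$$\delta\ \ge\ \frac43\,d_3(\hat A_1,\hat A_0)-\frac{5+9\sqrt{\log(2/\alpha)}}{6}\Big(\frac1{\sqrt{n_1}}+\frac1{\sqrt{n_0}}\Big).$$

Sampled spectra have been studied by Koltchinskii and Giné (2000), Bhattacharjee et al. (2021), and Swartworth and Woodruff (2025). For independent sampling, the last paper's bound on the largest single eigenvalue error gives our rate up to logarithmic factors. Proposition 5 has no such factors, and its first bound shrinks with the density of the network.

### 5.2 Systematic effects

Let $\|g\|_\square=\sup_{S,T}|\int_{S\times T}g|$ be the cut norm. Lemma 2 below also gives $\|f_1-f_0\|_\square\ge C(f_1,f_0)/7.2$. Hence there are sets of agents $S,T$ with
$$\Big|\int_{S\times T}(f_1-f_0)\Big|\ge \frac{C(f_1,f_0)}8.$$
The cubic bound therefore certifies a net effect between two subpopulations, even though the researcher cannot name them.

### 5.3 Real-valued and asymmetric outcome matrices

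The first claim of Proposition 1 does not require binary kernels. It bounds the mean absolute treatment effect by $\|Y_1^*-Y_0^*\|_1\ge C(Y_1,Y_0)$.

Next let $g,h$ be asymmetric, with singular values $\sigma_r$. Let $D_{\rm row},D_{\rm col}>0$ bound the mean squares of the rows and columns of both. Then
$$\sum_{r\ge1}|\sigma_r(g)^3-\sigma_r(h)^3|\le3\sqrt{D_{\rm row}D_{\rm col}}\ \|g-h\|_1 .$$
To see this, symmetrize with mass $w=D_{\rm row}/(D_{\rm row}+D_{\rm col})$ on the row agents and $1-w$ on the column agents, and put $c=\sqrt{w(1-w)}$. The resulting kernels have eigenvalues $\pm c\sigma_r$, satisfy $D\le c\sqrt{D_{\rm row}D_{\rm col}}$, and lie at $L^1$ distance $2c^2\|g-h\|_1$. Now apply Proposition 1 with $m=0$.

## 6 Two analytical demonstrations

### 6.1 One village

Each household has a side $\xi=\pm1$, both equally likely, and an independent position that is uniform on $[0,1]$. Given $\tau\in(-1,1)$, call a household *outward* if its position is below $(1-\tau)/2$. Two outward households are linked when they are on opposite sides. Any other two households are linked when they are on the same side.

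The kernel is $(1+\xi\xi'k)/2$, where $k=-1$ for two outward households and $k=1$ otherwise. It is $1/2$-regular. The two nonzero eigenvalues of $k$ have sum $\tau$ and sum of squares $1$. So the nonzero eigenvalues of the network are
$$\frac12\qquad\text{and}\qquad\frac{\tau\pm\sqrt{2-\tau^2}}4 .$$
The cubes of the last two sum to $(3\tau-\tau^3)/16$.

Let the treatment move $\tau$ from $-\varepsilon$ to $\varepsilon$. Both nontrivial eigenvalues rise by $\varepsilon/2$, and
$$\delta=\varepsilon,\qquad F_1-F_0=0,\qquad H=\frac{\varepsilon^2}2,\qquad C_{1/2}=\frac\varepsilon2-\frac{\varepsilon^3}6 .$$
Example 1 is the case $\varepsilon=0.02$.

### 6.2 Many villages

In one village the eigenvalues move together, so a triangle count would also detect the change. Now take $J$ villages with no links between them. Their masses $a_1>\dots>a_J$ lie in $[0.9/J,\,1.1/J]$ and sum to one. The treatment moves $\tau$ from $-\varepsilon$ to $\varepsilon$ in odd villages and from $\varepsilon$ to $-\varepsilon$ in even ones. Then $\delta=\varepsilon\sum_ja_j^2\ge\varepsilon/J$.

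Take all parameters rational, so that the kernels are finite matrices. For sufficiently small $\varepsilon$ the bounds compare as follows.

| Lower bound on $\delta$ | Value |
|---|---|
| Fréchet–Hoeffding, or comparison of degree distributions | $0$ |
| $H$, also after recentering or removing row and column means | at most $\varepsilon\delta/2$ |
| Counting lemma for any cycle | at most $2\delta/J$ |
| Schur–Horn bound, in either direction | at most $3\delta/J$ |
| $C_0$ | at least $\delta/5$ |

The first row holds because no household's degree changes. The eigenvalues of village $j$ are $a_j$ times those in Section 6.1. At $\varepsilon=0$ all nonzero eigenvalues are distinct, and the $J$ largest are the $a_j/2$. For small $\varepsilon$ their order is therefore the same under both treatments. This gives $H=\varepsilon\delta/2$. Since $D=a_1/2$, it also gives
$$C_0=\Big(\frac\varepsilon4-\frac{\varepsilon^3}{12}\Big)\sum_j\frac{a_j^3}{a_1}\ge\frac9{11}\Big(\frac14-\frac{\varepsilon^2}{12}\Big)\delta\ge\frac\delta5.$$

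Recentering and removing means affect only the action on functions that are constant within villages. That action is the same under both treatments, which proves the second row.

For the third row, the villages contribute terms of alternating sign and decreasing size to the sum in Known result 2. The bound is therefore at most its value for village 1 alone, which is at most $\varepsilon a_1^2\le2\delta/J$.

For the fourth row, put $a=\varepsilon a_1/2$. By alternation, every partial sum of $\lambda_r(f_1)-\lambda_r(f_0)$ over $r=1,\dots,k$ or over $r=-1,\dots,-k$ is at most $a$ in absolute value. The difference of traces $b$ thus satisfies $|b|\le2a$.

Form a matrix $X$ from $f_1$ by lowering $\lambda_1$ by $2a+b/2$ and raising $\lambda_{-1}$ by $2a-b/2$, keeping the eigenvectors. Both changes are at least $a$, they preserve the order for small $\varepsilon$, and they make the trace equal to that of $f_0$. So the spectrum of $X$ is majorized by that of $f_0$. Both eigenvectors are supported on village 1, so $\|X-f_1\|_1\le4a\,a_1\le3\delta/J$. The argument is symmetric in the treatments.

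## 7 Conclusion

Cubed eigenvalues tighten the matrix Fréchet–Hoeffding bounds by supplying a first-order term. That term has the optimal constant, completes the termwise eigenvalue bounds up to a universal factor, and can be estimated at the parametric rate. The bounds are still not generally sharp given the full matrices. We also leave open the exact value of $\delta^*$ away from the limit in Proposition 3(i), and the best bound among arbitrary functions of the entire spectrum.

## A Appendix: proofs of Propositions 1–5

### A.1 Definitions and lemmas

The step kernel of an $n\times n$ matrix $A$ has the same nonzero eigenvalues as the matrix $A/n$. We freely replace $[0,1]$ by another atomless standard probability space, since all are isomorphic up to null sets. We use three classical theorems.

* **Rellich** (Kato 1995, Section II.6). A real-analytic family $K_s$ of real symmetric matrices on an open interval has real-analytic eigenvalues $\ell_r(s)$ and orthonormal eigenvectors $e_r(s)$. They satisfy $\ell_r'=e_r^\top K_s'e_r$.
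* **Weyl.** Any two kernels satisfy $|\lambda_r(g)-\lambda_r(h)|\le\|g-h\|_2$. This also follows from (3).
* **Grothendieck**, in the cut norm form of Alon and Naor (2006). There is a constant $K_G<1.8$ such that, for any real matrix $E$ and vectors $a_i,b_j$ of norm at most one,
$$\sum_{ij}E_{ij}\langle a_i,b_j\rangle\le4K_G\max_{S,T}\Big|\sum_{i\in S,\,j\in T}E_{ij}\Big|.$$

**Lemma 1:** Let $K_s$ be a family of real symmetric matrices, continuous on $[0,1]$ and real-analytic on $(0,1)$. If kernels $g$ and $h$ have the same nonzero eigenvalues as $K_0$ and $K_1$ respectively, then
$$d_3(g,h)\le3\int_0^1\sum_r\ell_r^2\,\big|e_r^\top K_s'e_r\big|\,ds.$$

**Proof:** For $x\ne0$, let $n_s(x)$ count the eigenvalues $\ell$ of $K_s$ with $\ell/x>1$. These eigenvalues form an initial segment of the positive or the negative list. Hence, for $0<a<b<1$,
$$\sum_r|\lambda_r(K_a)^3-\lambda_r(K_b)^3|=\int_{\mathbb R}3x^2\,|n_a(x)-n_b(x)|\,dx,$$
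where $\lambda_r(K_s)$ denotes the ordinary matrix eigenvalues, indexed as in Section 2.1.

The quantity $|n_a(x)-n_b(x)|$ is at most the number of $r$ for which $x$ lies between $\ell_r(a)$ and $\ell_r(b)$. The integral is therefore at most
$$\sum_r|\ell_r(a)^3-\ell_r(b)^3|\le3\int_a^b\sum_r\ell_r^2|\ell_r'|\,ds.$$
Let $a\downarrow0$ and $b\uparrow1$. $\square$

**Lemma 2:** Any two kernels satisfy
$$d_3(g,h)\le\tfrac32\,[D(g)+D(h)]\,\min\big(\|g-h\|_1,\ 4K_G\|g-h\|_\square\big).$$

**Proof:** First let $g$ and $h$ be the step kernels of $n\times n$ matrices $A$ and $A+E$. Put $K_s=(A+sE)/n$ and $D_s=(1-s)D(g)+sD(h)$.

Fix $s$ and choose signs $\epsilon_r\in\{\pm1\}$ with $\epsilon_re_r^\top Ee_r\ge0$. Define vectors $a_i=(\ell_re_{ir})_r$ and $b_i=(\epsilon_r\ell_re_{ir})_r$. By convexity of the square,
$$|a_i|^2=|b_i|^2=(K_s^2)_{ii}=\frac1{n^2}\sum_j(A_{ij}+sE_{ij})^2\le\frac{D_s}n.$$
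Moreover,
$$\sum_r\ell_r^2\,|e_r^\top K_s'e_r|=\frac1n\sum_{ij}E_{ij}\langle a_i,b_j\rangle.$$
The right side is at most $D_s\|g-h\|_1$ by Cauchy–Schwarz, and at most $4K_GD_s\|g-h\|_\square$ by Grothendieck's inequality. Lemma 1 gives the claim, since $\int_0^1D_s\,ds=[D(g)+D(h)]/2$.

For general kernels, let $g^k$ and $h^k$ be their averages over the cells of the $2^k\times2^k$ grid. By Jensen's inequality, averaging increases neither $D$ nor the $L^1$ distance. It does not increase the cut norm either, since the cut norm of a step kernel is attained on unions of steps. We have $g^k\to g$ and $h^k\to h$ in $L^2$, so each $\lambda_r$ converges by Weyl's inequality. Fatou's lemma for the sum over $r$ completes the proof. $\square$

The next lemma is a deterministic version of the familiar rounding of a weighted network to a random one.

**Lemma 3:** Let $W_1,W_0$ be kernels with values in $[0,1]$, and let $\eta>0$. There are binary kernels $f_1,f_0$ on an enlarged type space with the following properties.

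1. $\|f_1-f_0\|_1=\|W_1-W_0\|_1$.
2. $f_t$ has the same row integrals as $W_t$.
3. For every $m$, the nonzero eigenvalues of $f_t-m$ are those of $W_t-m$ together with others in $[-\eta,\eta]$.

**Proof:** Give each agent a type $(u,a,b)\in[0,1]^3$. For two agents, let $Z$ be the fractional part of $Qaa'+b+b'$, where $Q=4/\eta^2$. Set $f_t=\mathbf 1\{Z<W_t(u,u')\}$. With all variables except $b'$ fixed, $Z$ is uniform on $[0,1)$. This proves the first two claims.

It also shows that the symmetric operator $f_t-W_t$ annihilates functions of $u$ alone. The operator $W_t-m$ annihilates their orthogonal complement. So $f_t-m$ is the orthogonal direct sum of these two operators, and it remains to bound the norm of the first.

Expanding in a Fourier series in $Z$ gives, in $L^2$,
$$f_t-W_t=\sum_{k\ne0}c_k(W_t(u,u'))\,e^{2\pi ikQaa'}\,e^{2\pi ik(b+b')},\qquad|c_k|\le\frac1{\pi|k|}.$$
Each term is a tensor product of three integral operators. Their norms are at most $1/(\pi|k|)$, $(|k|Q)^{-1/2}$ and $1$, where the middle bound is Plancherel's theorem. The norm of the sum is at most
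$$\frac2{\pi\sqrt Q}\sum_{k\ge1}k^{-3/2}<\frac2{\sqrt Q}=\eta.\qquad\square$$

**Lemma 4:** For $x,\gamma,s>0$, the matrix
$$P(z)=\begin{pmatrix}x-\gamma&\sqrt{x\gamma}\\ \sqrt{x\gamma}&z\end{pmatrix}$$
has eigenvalues $x$ and $-\gamma$ at $z=0$. At $z^*=s+\frac{sx}{s+\gamma}$, it has eigenvalues $x+s$ and $\frac{sx}{s+\gamma}-\gamma$.

**Proof:** At $z=0$ the trace is $x-\gamma$ and the determinant is $-x\gamma$. At $z^*$ we have $(s+\gamma)(x+s-z^*)=x\gamma$, so $x+s$ is an eigenvalue. The trace gives the other. $\square$

### A.2 Proposition 1

Apply Lemma 2 to $g-m$ and $h-m$, and take the supremum over $m$. This gives $\|g-h\|_1\ge C(g,h)$. Insert this inequality into both expressions in (2), and intersect with Known result 1. $\square$

### A.3 Proposition 2

We use the same Makarov-type argument as Auerbach and Cai (2022). Let $y_1-y_0=y$. The event $\{Y_1^*\le y_1,\,Y_0^*>y_0\}$ implies $Y_1^*-Y_0^*\le y$, and the event $\{Y_1^*>y_1,\,Y_0^*\le y_0\}$ excludes it. Hence
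$$F_1-F(y_1,y_0)\le\Delta(y)\le1-F_0+F(y_1,y_0).$$
By Proposition 1, $F(y_1,y_0)\le(F_1+F_0-B)/2$. Substitute and optimize over $(y_1,y_0)$. $\square$

### A.4 Proposition 3

**Lower bound.** The two lists have the same sign pattern, so $\mu_{r1}$ and $\mu_{r0}$ occupy the same position in the spectra of $f_1-p$ and $f_0-p$. Regularity gives $D(f_t-p)=p(1-p)$. Lemma 2 and (3), applied to these two kernels, give $\delta^*\ge\max(\bar C,\bar H)$.

**Parameters of the construction.** Let $\epsilon_r$ be the sign of $\mu_{r0}$, and put
$$x_r=\frac{\min_t|\mu_{rt}|}p,\qquad y_r=\frac{\max_t|\mu_{rt}|}p,\qquad s_r=y_r-x_r,\qquad\theta=\frac\eta p .$$
Then $\theta<x_r\le y_r\le\kappa\theta$. Under the hypothesis of (i) or (ii) we also have $x_r\le1$.

Call $r$ *near* if $x_rs_r<\theta^2$ and *far* otherwise. For far $r$, set $\tau_r=y_r$. For near $r$, set
$$\gamma_r=\min(\sqrt{s_r},\theta),\qquad\tau_r=s_r+x_r\max(\sqrt{s_r},\,s_r/\theta).$$

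Suppose $r$ is near and $s_r>0$. Let $P_r$ and $z_r^*$ be given by Lemma 4 with parameters $(x_r,\gamma_r,s_r)$. Since $x_rs_r<\theta^2$ and $x_r\le1$,
$$\frac{x_rs_r}{\gamma_r}=x_r\max(\sqrt{s_r},\,s_r/\theta)<\theta.$$
So the second eigenvalue in Lemma 4 lies in $[-\theta,\theta]$ at both $z=0$ and $z=z_r^*$. Using also $\gamma_r^2\le s_r$ and $\theta<x_r$, we get
$$x_r\gamma_r\le\tau_r,\qquad z_r^*\le\tau_r,\qquad\tau_r\le y_r.\tag{4}$$

Let $T=\sum_r\tau_r$ and $b=1-2T$. Assume for now that
$$T\le\tfrac14,\qquad\sum_rx_r\le b.\tag{5}$$

**The kernels.** Choose disjoint groups of agents $G_0,G_1,\dots,G_R$ with masses $|G_0|=b$ and $|G_r|=\tau_r/b$. This is possible because $b\ge1/2$, so that $b+T/b\le1$.

Independently of her group, give each agent independent traits $\zeta_1,\dots,\zeta_R$. Each is a Bernoulli($p$) variable standardized to mean zero and variance one. The functions
$$\phi_r=\frac{\zeta_r\mathbf 1_{G_0}}{\sqrt b},\qquad\psi_r=\frac{\zeta_r\mathbf 1_{G_r}}{\sqrt{|G_r|}}$$
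are orthonormal and have mean zero. When $s_r=0$, the group $G_r$ is empty and $\psi_r$ is omitted.

Define kernels $V_{rt}$ as follows.

* If $s_r=0$, let $V_{rt}=x_r\,\phi_r\otimes\phi_r$.
* If $r$ is near and $s_r>0$, let $V_{rt}$ have matrix $P_r(z)$ in the basis $(\phi_r,\psi_r)$ and vanish on the orthogonal complement. Take $z=0$ if $|\mu_{rt}|=px_r$ and $z=z_r^*$ otherwise.
* If $r$ is far, let $V_{rt}=(|\mu_{rt}|/p)\,\psi_r\otimes\psi_r$.

Set $W_t=p\,(1+\sum_r\epsilon_rV_{rt})$. Its rows integrate to $p$. The $V_{rt}$ act on mutually orthogonal subspaces, so the eigenvalues of $W_t-p$ outside $[-\eta,\eta]$ are exactly $\mu_t$.

**Their range.** At any pair of agents we can write $V_{rt}=c_r\zeta_r\zeta_r'$ with $c_r\ge0$. We check that $\sum_rc_r\le1$.

* On $G_0\times G_0$ we have $c_r\le x_r/b$, and (5) applies.
* On $G_0\times G_r$ and its transpose only $c_r$ can be nonzero. It is then $\sqrt{x_r\gamma_r/\tau_r}\le1$, by (4).
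* On $G_r\times G_r$ only $c_r$ can be nonzero, and $c_r\le\tau_r/|G_r|=b\le1$.
* Everywhere else all $c_r$ vanish.

Each value of $W_t$ is thus a convex combination of $p$ and the numbers $p(1+\epsilon_r\zeta_r\zeta_r')$. If $\epsilon_r=1$, these numbers belong to $\{0,\ p/(1-p),\ 1\}$. If $\epsilon_r=-1$, then $p=1/2$ and they belong to $\{0,1\}$. Hence $0\le W_t\le1$.

**Their distance.** The two kernels differ only on the squares $G_r\times G_r$ with $r\ge1$. Since $\mathbb E|\zeta_r|=2\sqrt{p(1-p)}$, we have $\|\psi_r\otimes\psi_r\|_1=4p(1-p)\tau_r/b$. Lemma 3 turns $W_1,W_0$ into a pair that is admissible in the definition of $\delta^*$. With (4), this gives
$$\delta^*\le\frac{4p^2(1-p)}{b}\Big(\sum_{r\text{ near}}\tau_r^2+\sum_{r\text{ far}}y_rs_r\Big).\tag{6}$$
We compare this with
$$\bar C\ge\frac{p^2}{1-p}\sum_rx_r^2s_r,\qquad\bar H=p^2\sum_rs_r^2.\tag{7}$$

**Part (i).** As $\mu_1\to\mu_0$, eventually every index is near and $\sqrt{s_r}\le\theta$. Then
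$$\tau_r^2=s_r(x_r+\sqrt{s_r})^2=(1+o(1))\,x_r^2s_r.$$
Also $T\to0$, so $b\to1$ and (5) eventually holds. By (6) and (7), $\delta^*\le(1+o(1))\,4(1-p)^2\,\bar C$.

**Part (ii).** Here $T\le\sum_ry_r\le1/4$, so (5) holds and $b\ge1/2$. For near $r$,
$$\tau_r^2\le\max\big(2s_r^2+2x_r^2s_r,\ (1+\kappa)^2s_r^2\big)\le2x_r^2s_r+4\kappa^2s_r^2.$$
For far $r$,
$$y_rs_r\le y_rs_r\cdot\frac{x_rs_r}{\theta^2}\le\kappa^2s_r^2.$$
Thus (6) is at most $8p^2(1-p)\sum_r(2x_r^2s_r+4\kappa^2s_r^2)$, and (7) gives the claim. $\square$

### A.5 Proposition 4

Let $(x,y)=(\lambda_r(g),\lambda_r(h))$ for binary kernels $g,h$. We show that
$$q(x,y)\le16|x^3-y^3|+64(x-y)^2.\tag{8}$$
Summing over $r$ then proves the proposition, because $D\le1$ implies $d_3(g,h)\le3C_0(g,h)$.

We have $xy\ge0$ and $x,y\in[-1/2,1]$. The lower limit holds because any unit vector $\phi$, with positive and negative parts $\phi_+$ and $\phi_-$, satisfies
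$$\langle\phi,g\phi\rangle\ge-2\|\phi_+\|_1\|\phi_-\|_1\ge-\tfrac12.$$

Since $q\ge0$, the value $q(x,y)$ is at most the $L^1$ distance between any two binary kernels that have $x$ and $y$ in the same position of their spectra. In particular, $q(x,y)=0$ if $x=y$. The constructions below can be used in either order, so assume $|x|<|y|$.

If $y>0$, let $W_0$ be a clique on a set of mass $y$. If $y<0$, let it be the complete bipartite network between two sets of mass $|y|$. Put $W_1=(x/y)W_0$. Then $x$ and $y$ both occur in position $1$ or both in position $-1$, and $\|W_1-W_0\|_1\le2|y||x-y|$.

If $x=0$, both kernels are already binary. Otherwise apply Lemma 3 with $\eta<|x|$. In either case $q(x,y)\le2|y||x-y|$. This is at most $4(x-y)^2$ if $|y|\ge2|x|$, and at most $16|x^3-y^3|$ if $|y|\ge1/8$.

It remains to treat $|y|/2<|x|<|y|<1/8$. Apply Proposition 3(ii) with $p=1/2$, $R=1$ and $\eta=|y|/2$, so that $\kappa=2$. In any admissible pair $f_1,f_0$, the eigenvalues $x$ and $y$ both occur in position $2$ or both in position $-1$. Therefore
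$$q(x,y)\le\delta^*\le\tfrac{16}3|x^3-y^3|+64(x-y)^2.$$
This proves (8). $\square$

### A.6 Proposition 5

**A path of weights.** This time we move the weights of the agents. Let
$$w_i=\frac{1-s}N+\frac{s\,\mathbf 1\{i\in S\}}n,\qquad(K_s)_{ij}=\sqrt{w_iw_j}\,A_{ij}.$$
The family $K_s$ satisfies the hypotheses of Lemma 1 for the kernels $A$ and $A_S$.

With $\Gamma=\operatorname{diag}(w_i'/w_i)$, we have $K_s'=(\Gamma K_s+K_s\Gamma)/2$. Hence $\ell_r^2\,e_r^\top K_s'e_r=\ell_r\,e_r^\top G_se_r$, where $G_s=K_s\Gamma K_s$. The entries of this matrix are
$$(G_s)_{jk}=\sqrt{w_jw_k}\,Z_{jk},\qquad Z_{jk}=\frac1n\sum_{i\in S}A_{ij}A_{ik}-\frac1N\sum_{i=1}^NA_{ij}A_{ik}.$$
Write $\|\cdot\|_F$ for the Frobenius norm. Lemma 1 and two applications of Cauchy–Schwarz give
$$\mathbb E\,d_3(A_S,A)\le3\int_0^1\big(\mathbb E\|K_s\|_F^2\big)^{1/2}\big(\mathbb E\|G_s\|_F^2\big)^{1/2}\,ds.\tag{9}$$

**The expectation.** The inclusion indicators are negatively correlated, so $\mathbb E\,w_jw_k\le1/N^2$ for $j\ne k$. Also $\mathbb E\,w_j^2\le1/(nN)$. Since $A$ has zero diagonal, $\mathbb E\|K_s\|_F^2\le\|A\|_2^2$.

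Fix $j$ and $k$, possibly equal. The numbers $A_{ij}A_{ik}$, $i=1,\dots,N$, vanish for $i\in\{j,k\}$. Let $\bar a$ be their mean and $\nu_{jk}$ their mean square.

Condition on $I\subseteq S$, where $I\subseteq\{j,k\}$ has $c\le2$ elements. Then $S\setminus I$ is a uniform sample of $n-c$ of the other $N-c$ agents. The conditional mean of $Z_{jk}$ is
$$-\bar a\,\frac{c\,(N-n)}{n\,(N-c)},$$
whose square is at most $4\nu_{jk}/n^2$. The conditional variance is at most
$$\frac{n-c}{n^2}\cdot\frac{N\nu_{jk}}{N-c}\le\frac{\nu_{jk}}n.$$
Since $n\ge4$, it follows that $\mathbb E[Z_{jk}^2\mid I\subseteq S]\le2\nu_{jk}/n$.

The product $w_jw_k$ is a nonnegative linear combination of the indicators $\mathbf 1\{I\subseteq S\}$. Therefore $\mathbb E[w_jw_kZ_{jk}^2]\le(2\nu_{jk}/n)\,\mathbb E[w_jw_k]$. Moreover,
$$\frac1{N^2}\sum_{j,k}\nu_{jk}=\frac1N\sum_i\Big(\frac1N\sum_jA_{ij}^2\Big)^2\le D(A)\|A\|_2^2,\qquad\frac1N\sum_j\nu_{jj}\le M^2\|A\|_2^2.$$
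Summing over $j$ and $k$ gives
$$\mathbb E\|G_s\|_F^2\le\frac2n\,\|A\|_2^2\Big(D(A)+\frac{M^2}n\Big).$$
Now (9) yields the first inequality of the proposition. The second follows from $\|A\|_2^2\le D(A)\le M^2$ and $3\sqrt{5/2}<5$.

**Concentration.** Suppose $S$ and $S'$ differ in one agent. They can be ordered so that $A_S$ and $A_{S'}$ differ in only one row and column, and then $\|A_S-A_{S'}\|_1\le4M/n$. By Lemma 2 and the triangle inequality,
$$|d_3(A_S,A)-d_3(A_{S'},A)|\le\frac{12M^3}n.$$

Reveal the members of $S$ one at a time in random order. Given two candidates for the next draw, transposing them matches their possible completions bijectively and changes the final set in at most one agent. Each increment of the Doob martingale of $d_3(A_S,A)$ thus lies, conditionally on the past, in an interval of length $12M^3/n$.

By the Azuma–Hoeffding inequality, with probability at least $1-\alpha$,
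$$d_3(A_S,A)-\mathbb E\,d_3(A_S,A)\le12M^3\sqrt{\frac{\log(1/\alpha)}{2n}}\le9M^3\sqrt{\frac{\log(1/\alpha)}n}.\qquad\square$$
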